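\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\begin{document}

\begin{frontmatter}

\title{Longest paths in meshes by way of corner paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Keshavarz-Kohjerdi and Bagheri showed that a longest path between two given vertices of an $m\times n$ mesh can be found in linear time sequentially, and in constant time by $mn$ processors that do not communicate, when arithmetic on coordinates has unit cost. We give a short, self-contained proof of this result and of the known formula for the length. It rests on one observation: in a rectangle with both sides at least two, a corner is joined to any other vertex by a path that misses at most one vertex.
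\end{abstract}

\begin{keyword}
grid graph \sep longest path \sep Hamiltonian path \sep mesh \sep parallel algorithm

MSC: 05C38; 05C45; 05C85.
\end{keyword}

\end{frontmatter}

\section{Introduction}

The longest path problem asks for a simple path with as many vertices as possible. It contains the Hamiltonian path problem, and it is NP-hard even for grid graphs, the finite induced subgraphs of the square lattice \cite{IPS}. This paper concerns rectangular grid graphs, or \emph{meshes}, with both ends of the path prescribed.

Itai, Papadimitriou and Szwarcfiter \cite{IPS} determined which pairs of vertices of a mesh are joined by a Hamiltonian path. Their proof strips and splits the mesh until only small instances remain. Chen, Shen and Topor \cite{CST} constructed such paths with a bounded number of partitions, and hence in constant parallel time. Keshavarz-Kohjerdi, Bagheri and Asgharian-Sardroud \cite{KBA} found the length of a longest path for every pair, together with a linear-time algorithm. More recently, Pulikkoonattu \cite{P} counted the Hamiltonian paths for every pair in a mesh with three rows.

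The closest work to ours is that of Keshavarz-Kohjerdi and Bagheri \cite{KB}, who obtained a constant-time parallel algorithm for longest paths. They peel four rectangles off the mesh, adjust the peeling when it loses vertices, trisect the remainder, select junction vertices, and merge the resulting paths and cycles. Their proof uses the theorems of \cite{IPS,CST,KBA}, and their parallel algorithm needs a successor rule for each pattern of path.

Here we prove the result of \cite{KB}, for every mesh and every two distinct vertices, without using any of these theorems. The length formula of \cite{KBA}, which includes the criterion of \cite{IPS}, is proved along the way. The simplification comes from treating first the paths that start at a corner. For them there are no exceptional configurations, so the induction has nothing to avoid. Two such paths miss at most two vertices in total, and parity then does most of the remaining work. The final path consists of a bounded number of back-and-forth sweeps, so one successor rule serves in all cases.

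Several ingredients are old. The coloring argument, the Hamiltonian obstructions, splitting a mesh between the two ends, and merging a cycle into a path all appear in \cite{IPS}. Letting every processor recompute a bounded partition is the idea of \cite{CST,KB}. The existence statement in our corner lemma is a special case of \cite{KBA}, and sweeping a grid line by line is folklore. Our contribution is to prove that special case directly and derive the rest from it.

Section 2 fixes the notation and gives a test for optimality. Section 3 constructs the path, Section 4 computes it in parallel, and Section 5 concludes.

\section{Preliminary results}

The mesh $R=R(m,n)$ has the vertices $v=(v_x,v_y)$ with \emph{column} $v_x\in\{1,\dots,m\}$ and \emph{row} $v_y\in\{1,\dots,n\}$. Vertices at distance one are adjacent. We seek a longest path between two distinct \emph{terminals} $s$ and $t$, where the \emph{length} of a path is its number of vertices. Unless stated otherwise, $m\ge n$ and $s_x\le t_x$. Arithmetic operations and comparisons on integers of $O(\log mn)$ bits take unit time.

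A \emph{block} is a rectangular submesh. The \emph{loss} of a path in a block $A$ is the number of vertices of $A$ that it misses. If no block is named, we mean $R$.

A vertex $v$ is \emph{white} if $v_x+v_y$ is even and \emph{black} otherwise. Colors alternate along a path, which gives the following parity rule.
\begin{itemize}
\item[(P)] A $u$--$v$ path in a block $A$ has even loss if and only if either $|A|$ is odd and $u,v$ have the same color, or $|A|$ is even and they have different colors.
\end{itemize}
The terminals are \emph{color-compatible} if $mn$ is odd and both are white, or $mn$ is even and their colors differ. We write the exceptional configurations of \cite{IPS,KBA} as follows.
\begin{itemize}
\item[(F1)] $n=1$.
\item[(F2)] $n=2$, $s_y\ne t_y$ and $t_x-s_x\le1$.
\item[(F3)] $n=3$, $m$ is even, $s$ is black, $t$ is white, and $s_x\le a<t_x$ for some odd $a$.
\end{itemize}
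We shall show that the maximum length is given by the first applicable line of
\[
U=\begin{cases}
t_x-s_x+1 & \text{if (F1) holds,}\\
\max(s_x+t_x,\ 2m+2-s_x-t_x) & \text{if (F2) holds,}\\
mn-2 & \text{if (F3) holds,}\\
mn-2 & \text{if $mn$ is odd and $s,t$ are black,}\\
mn & \text{if $s,t$ are color-compatible,}\\
mn-1 & \text{otherwise.}
\end{cases}
\]

\begin{lem}\label{lem:no}
If $s,t$ are not color-compatible, or if (F3) holds, then $R$ has no Hamiltonian $s$--$t$ path.
\end{lem}

\begin{proof}
The two color classes have equal size if $mn$ is even, and white has one more vertex if $mn$ is odd. This gives the first claim.

Suppose that (F3) holds and there is a Hamiltonian path. The block $A$ of columns $1,\dots,a$ has one more white vertex than black. All its vertices have degree two in the path, except the black vertex $s$, which has degree one. So the white degrees in $A$ sum to three more than the black degrees. An edge inside $A$ contributes equally to both sums, so at least three edges leave $A$ from white vertices. But only two such edges exist, at $(a,1)$ and $(a,3)$.
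\end{proof}

\begin{defn}
An $s$--$t$ path is \emph{good} if its loss is at most one, or if its loss is two and the hypothesis of Lemma \ref{lem:no} holds.
\end{defn}

\begin{lem}\label{lem:good}
If neither (F1) nor (F2) holds, then a good path is a longest $s$--$t$ path and has length $U$.
\end{lem}

\begin{proof}
Let $d=mn-U\in\{0,1,2\}$. By (P) and Lemma \ref{lem:no}, the loss of every $s$--$t$ path is one of $d,d+2,d+4,\dots$. A good path has loss less than $d+2$.
\end{proof}

\begin{defn}
A \emph{snake} is a path that starts at a corner of a block and traverses all its columns, or all its rows, one after another in alternating directions.
\end{defn}

A snake is specified by its block, its first vertex and the choice of rows or columns. Its reverse is a snake. So is the straight segment between two vertices of a row or column, which we denote by $u\to v$, allowing $u=v$.

Suppose that a snake has $w$ lines of $h$ vertices each. Measure coordinates $(i,j)$ from its first vertex, with $0\le i<w$ across the lines and $0\le j<h$ along them. Every vertex but the last has the successor
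\begin{equation}\label{eq:next}
\operatorname{next}(i,j)=
\begin{cases}
(i,\,j+(-1)^i) & \text{if } 0\le j+(-1)^i<h,\\
(i+1,\,j) & \text{otherwise.}
\end{cases}
\end{equation}

\section{The sequential algorithm}

We describe paths as lists of snakes and write concatenation with commas. We begin with the two configurations excluded from Lemma \ref{lem:good}.

\begin{lem}\label{lem:thin}
If (F1) or (F2) holds, then some longest $s$--$t$ path consists of at most two segments and has length $U$.
\end{lem}

\begin{proof}
Under (F1) the only path is $s\to t$. Under (F2) every other vertex lies to the left or to the right of the terminal in its row. No edge joins a left vertex to a right vertex, so an $s$--$t$ path uses only one kind. The path $s\to(1,s_y),\,(1,t_y)\to t$ uses all left vertices, and $s\to(m,s_y),\,(m,t_y)\to t$ uses all right vertices. Their lengths are the two terms of the maximum in $U$.
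\end{proof}

The next lemma contains the only induction of the paper.

\begin{lem}[Corner lemma]\label{lem:corner}
Let $A$ be a block with both sides at least two, let $c$ be a corner of $A$, and let $v\ne c$ be a vertex of $A$. Then $A$ contains a $c$--$v$ path of loss at most one. It can be computed in constant time as a list of at most ten snakes.
\end{lem}

\begin{proof}
Choose coordinates with $A=R(p,q)$ and $c=(1,1)$. A \emph{column move} traverses the first column, steps to $(2,q)$, and deletes that column from $A$. We allow it if $p\ge3$, $v_x\ge2$ and $v\ne(2,q)$. It leaves a smaller instance of the lemma, with corner $(2,q)$, and loses no vertex. A \emph{row move} is defined symmetrically. By induction we may assume that neither move is allowed.

If $p,q\ge3$, then $v$ lies in the first column or equals $(2,q)$, and it also lies in the first row or equals $(p,2)$. This forces $v=c$, a contradiction. Hence, after transposing if necessary, $q=2$ and $v\in\{(1,2),(2,2)\}$. The path $c\to(p,1),\,(p,2)\to v$ now misses at most the vertex $(1,2)$.

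For the time bound, note that a column move is always allowed when $v_x\ge3$. So whenever a column move is allowed, we can make $\max(1,v_x-2)$ of them at once, as a single snake. We treat rows in the same way. After one such batch from a given side of $A$, the vertex $v$ is in the first or second line from that side. After a second batch it is in the first, and no further move from that side is allowed. Thus there are at most eight batches, followed by two segments.
\end{proof}

\begin{defn}
Let $u,v$ be distinct vertices of a block $A$. The \emph{corner path} $A[u,v]$ from $u$ to $v$ is defined in two situations. If both sides of $A$ are at least two and $u$ or $v$ is a corner, it is the path of Lemma \ref{lem:corner} or its reverse. If $A$ is a single line and $u\to v$ misses at most one of its vertices, it is that segment.
\end{defn}

A corner path has loss zero or one in its block, and (P) tells us which. If $n\ge2$ and a terminal is a corner of $R$, then $R[s,t]$ is good. \emph{In the proofs of Lemmas \ref{lem:two}--\ref{lem:four} we therefore assume that neither terminal is a corner of $R$.}

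We shall use three patterns, numbered \eqref{eq:split}--\eqref{eq:row}. Each consists of corner paths in two disjoint blocks $A$ and $B$, together with segments that partition the rest of $R$. \emph{Such a path has loss at most two, and at most one if its part in $A$ is Hamiltonian.}

For the first pattern, let $s_x\le a<t_x$. The \emph{cut} after column $a$ divides $R$ into the block $A$ of columns $1,\dots,a$ and the block $B$ of the other columns. Crossing it in row $r$ gives
\begin{equation}\label{eq:split}
A[s,(a,r)],\quad B[(a+1,r),t],
\end{equation}
provided that both corner paths are defined. The cut is \emph{wide} if $2\le a\le m-2$. Horizontal cuts between the terminals are defined by transposition.

\begin{lem}\label{lem:split}
\emph{(a)} If $n$ and $r$ are odd, $s$ is white and \eqref{eq:split} is defined, then its loss is at most one.

\emph{(b)} If $n$ is even, the cut is wide and $s,t$ have different colors, then \eqref{eq:split} is defined and Hamiltonian for some $r\in\{1,n\}$.
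\end{lem}

\begin{proof}
(a) The size $|A|=an$ is odd exactly when $(a,r)$ is white. By (P), the part in $A$ is Hamiltonian.

(b) The corners $(a,1)$ and $(a,n)$ have different colors. Choose $r$ so that $(a,r)$ differs in color from $s$. Then $(a+1,r)$ differs in color from $t$. Both blocks have even size, so (P) applies to each.
\end{proof}

\begin{lem}\label{lem:two}
If $n=2$ and (F2) fails, then there is an $s$--$t$ path of loss at most one.
\end{lem}

\begin{proof}
We have $1<s_x<t_x<m$. Use \eqref{eq:split} with $a=s_x$ and $r\ne s_y$. The cut is wide, and $(a+1,r)\ne t$ because (F2) fails. Since $|A|$ is even and $s$ is adjacent to $(a,r)$, the part in $A$ is Hamiltonian.
\end{proof}

\begin{lem}\label{lem:three}
If $n=3$, then there is a good path.
\end{lem}

\begin{proof}
If $s_x=t_x$, name the terminals so that $s$ is white unless both are black. We first find a path of loss at most two, and at most one if $s$ is white.

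Case 1. $s_y=t_y$, or $s=(1,2)$, or $t=(m,2)$. Then $s_x<t_x$, and some row $r\in\{1,3\}$ contains no terminal. Use \eqref{eq:split} with $a=s_x$. It is defined even if $A$ or $B$ is a single column, because the terminal there is the middle vertex. Lemma \ref{lem:split}(a) gives the claim.

Case 2. Otherwise $s_y\ne t_y$ and $1<s_x\le t_x<m$. Let $r$ be the row without a terminal. Let $A$ consist of the columns to the left of $s$, and $B$ of those to the right of $t$. Take
\begin{equation}\label{eq:z}
\begin{gathered}
s\to(t_x,s_y),\quad B[(t_x+1,s_y),(t_x+1,r)],\quad (t_x,r)\to(s_x,r),\\
A[(s_x-1,r),(s_x-1,t_y)],\quad (s_x,t_y)\to t.
\end{gathered}
\end{equation}
Both corner paths are defined, since any two vertices of a side with three vertices include a corner and leave out only one vertex of that side. If $s$ is white, then $|A|=3(s_x-1)$ is odd exactly when $s_y=2$, that is, when $\{r,t_y\}=\{1,3\}$. By (P), the part in $A$ is then Hamiltonian.

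The path just found is good, except possibly when $s$ is black, the terminals are color-compatible and (F3) fails. In that event $m$ is even, $t$ is white and $s_x<t_x$. The failure of (F3) means that $s_x$ is even and $t_x=s_x+1$. Hence $s_y$ and $t_y$ are odd. The cut after column $a=s_x$ is then wide, and $s,t$ are corners of its two blocks, so we may use \eqref{eq:split} with $r=2$. Its part in $A$ is Hamiltonian, because $|A|$ is even and $s$ is adjacent to $(a,2)$.
\end{proof}

The last pattern is for terminals in a common row $y$, where $1<y<n$. Let $A$ consist of rows $1,\dots,y-1$ and $B$ of rows $y+1,\dots,n$. For integers $k,\ell$ with $s_x<k<m$ and $\{\ell,t_x\}=\{s_x+1,k\}$, take
\begin{equation}\label{eq:row}
\begin{gathered}
s\to(1,y),\quad A[(1,y-1),(k+1,y-1)],\quad (k+1,y)\to(m,y),\\
B[(m,y+1),(\ell,y+1)],\quad (\ell,y)\to t.
\end{gathered}
\end{equation}
The segments cover the intervals $[1,s_x]$, $[k+1,m]$ and $[s_x+1,k]$ of row $y$.

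\begin{lem}\label{lem:four}
If $m,n\ge4$, then there is a good path.
\end{lem}

\begin{proof}
Here (F3) cannot hold, and goodness is preserved by reflecting, transposing and exchanging the terminals. We use these freely and drop the convention $m\ge n$. There is no wide vertical cut exactly when the terminals share a column, or both lie in the first two columns, or both lie in the last two. The same holds for horizontal cuts and rows.

Case 1. There is no wide cut in either direction. As neither terminal is a corner, only two positions are possible up to symmetry.

The first is $s=(1,2)$, $t=(2,1)$. Both are black, so they are not color-compatible, and \eqref{eq:split} with $a=1$ and $r=n$ is good.

The second is $s=(1,y)$, $t=(2,y)$ with $2\le y\le n-2$. Use \eqref{eq:row} with $\ell=k\in\{m-2,m-1\}$. Both choices are defined, even if $A$ is a single row. They give different colors to the last vertex in $A$, so by (P) one of them makes the part in $A$ Hamiltonian.

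Case 2. There is a wide cut, and $mn$ is odd or the terminals are not color-compatible. We may assume that the cut is vertical and that some row $r\in\{1,n\}$ contains no terminal. Indeed, if both of these rows contain terminals, then the cut after row $2$ is wide and column $1$ contains no terminal, so we can transpose. Now \eqref{eq:split} is defined and has loss at most two. If the terminals are color-compatible, then $n$ is odd and $s$ is white, so the loss is at most one by Lemma \ref{lem:split}(a).

Case 3. There is a wide cut, $mn$ is even, and the terminals have different colors. Transpose so that $m$ is even. If there is a wide horizontal cut, apply the transpose of Lemma \ref{lem:split}(b). Otherwise the wide cut is vertical, we may take $s_x<t_x$, and the terminals lie in the first two rows, in the last two rows, or in a common row $y$ with $3\le y\le n-2$.

Suppose first that $n=5$ and both are in row $3$. If $s$ is white, apply Lemma \ref{lem:split}(a) to the wide cut with $r=1$. If $s$ is black, then $t_x$ is odd, and we use \eqref{eq:row} with $k=t_x$ and $\ell=s_x+1$. Its part $A[(1,2),(t_x+1,2)]$ is Hamiltonian by (P).

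In every other position, the terminals lie in a block $D$ of two full rows such that neither side of $D$ has exactly one further row. Namely, take the first two or the last two rows if they contain the terminals. Otherwise take rows $y-1,y$ if $y\ge4$, and rows $3,4$ if $y=3$. The terminals differ in both column and color, so (F2) fails in $D$. By Lemma \ref{lem:two} and (P), $D$ has a Hamiltonian $s$--$t$ path. This path uses one of the first three edges of each row of $D$: among the first three vertices of the row there is a nonterminal, and it has only one neighbor in the other row.

Let $C$ be a nonempty block formed by the rows on one side of $D$. Since $m$ is even, the row of $C$ next to $D$ and a column-by-column snake through the rest of $C$ form a Hamiltonian cycle of $C$. Take the path edge $uv$ just found in the row of $D$ facing $C$. The neighbors $u',v'$ of $u,v$ in $C$ are consecutive on this cycle. Replacing $uv$ and $u'v'$ by $uu'$ and $vv'$ merges the cycle into the path. Doing this on each nonempty side of $D$ gives a Hamiltonian path of $R$.
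\end{proof}

Algorithm \ref{alg:seq} collects the constructions. Whenever a proof offers a choice, the algorithm takes the first valid option in a fixed order.

\begin{algorithm}[htb]
\caption{A longest path as a list of snakes}\label{alg:seq}
\begin{algorithmic}
\STATE \textbf{procedure} Snakes$(m,n,s,t)$
\STATE \textbf{Step 1.} Arrange that $m\ge n$ and $s_x\le t_x$.
\STATE \textbf{Step 2.} If (F1) or (F2) holds, take the path of Lemma \ref{lem:thin}. Otherwise, if a terminal is a corner, take $R[s,t]$. Otherwise take the path of Lemma \ref{lem:two}, \ref{lem:three} or \ref{lem:four}, according to $n$. Compute each corner path by Lemma \ref{lem:corner}, or as a segment.
\STATE \textbf{Step 3.} Undo the symmetries used, and return the snakes in order from $s$ to $t$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:seq}
For any two distinct vertices $s,t$ of $R(m,n)$, a longest $s$--$t$ path has length $U$. Algorithm \ref{alg:seq} describes such a path as a list of at most $32$ snakes in constant time. Its vertices can be listed in $O(mn)$ time.
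\end{thm}

\begin{proof}
Optimality and the length follow from Lemma \ref{lem:thin} under (F1) or (F2), and otherwise from Lemmas \ref{lem:good} and \ref{lem:two}--\ref{lem:four}.

A bounded number of comparisons and parity tests selects the construction and its parameters. For example, a wide vertical cut exists if and only if $a=\max(2,s_x)$ gives one. Each pattern has two corner paths and at most three segments, and hence at most $23$ snakes.

It remains to consider the merging in Lemma \ref{lem:four}. The path in $D$ has at most $20$ snakes. We find the edge $uv$ by computing the successors of the first four vertices of its row, from the list and \eqref{eq:next}. Deleting an edge of a snake leaves at most four snakes: the complete lines on either side, and the two parts of a broken line. The route from $u'$ to $v'$ consists of a segment, a snake and a segment. So each of the at most two merges takes constant time and adds at most six snakes.

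Finally, \eqref{eq:next} lists each snake in constant time per vertex.
\end{proof}

\section{The parallel algorithm}

We use the model of \cite{CST,KB}. There is one processor for each vertex $v$, and it knows $v$, $m$, $n$, $s$ and $t$. It must decide whether $v$ lies on the path and, if so, name its successor.

\begin{algorithm}[htb]
\caption{The program of processor $v$}\label{alg:par}
\begin{algorithmic}[1]
\STATE $(S_1,\dots,S_k)\leftarrow{}$Snakes$(m,n,s,t)$
\STATE \textbf{if} $v=t$ \textbf{then return} ``end of the path''
\STATE \textbf{if} $v$ lies in the block of no $S_i$ \textbf{then return} ``not on the path''
\STATE let $S_i$ be the snake whose block contains $v$
\STATE \textbf{if} $v$ is last in $S_i$ \textbf{then return} the first vertex of $S_{i+1}$
\STATE \textbf{return} the successor of $v$ in $S_i$, given by \eqref{eq:next}
\end{algorithmic}
\end{algorithm}

\begin{thm}
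For any two distinct vertices $s,t$ of $R(m,n)$, Algorithm \ref{alg:par} computes the successor function of a longest $s$--$t$ path on $mn$ processors, in a constant number of unit-cost steps and without communication.
\end{thm}

\begin{proof}
Line 1 is deterministic and does not depend on $v$, so all processors obtain the same list. By Theorem \ref{thm:seq}, this takes constant time, the list describes a longest path, and $k\le32$. Each snake fills its block and the blocks are disjoint. Four comparisons per block therefore locate $v$, and the remaining lines return its successor in constant time.
\end{proof}

All loops of the program have bounded length. It can therefore be unrolled and run in SIMD mode, with each processor idle during the branches it does not take. No assumption on the interconnection network is needed.

\section{Conclusion and future work}

We derived the length of a longest path between two vertices of a mesh, a linear-time sequential algorithm and a constant-time parallel algorithm from one lemma about paths that start at a corner. It would be interesting to know whether a similar lemma shortens the case analyses for grid graphs made of a few rectangles, such as L-shaped and C-shaped grid graphs.

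\end{document}
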